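# Confidence Bonuses for Exploration with Moving Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration bonuses in deep reinforcement learning are computed from features that change as the network trains. The theory behind these bonuses, from the elliptical potential lemma to the eluder dimension, measures progress in a representation that stays fixed. We show that no fixed representation is needed. Suppose that before every regression the learner receives a new $d$-dimensional feature map, which fits the current Bellman target and is otherwise chosen by an adversary. A softmax policy update with the anti-concentrated confidence bonus (ACB) of Ash et al. then has expected regret $O(H^3\sqrt{dT\log A})$ over $T$ episodes of horizon $H$ with $A$ actions. It uses three noise regressors and no replay. We also obtain $\sqrt T$ regret when the representation is a moving *nonlinear* function class. There the eluder dimension is replaced by a disagreement coefficient of each class taken alone, and polynomial dependence on this coefficient is necessary. Finally, regret can stay linear for exponentially long if the policy is greedy, or if the features fit only the extrinsic value function.

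## 1 Introduction

Optimistic algorithms add a bonus to whatever they are unsure about. Their analysis has two parts: the bonus covers the estimation error, and the bonuses collected over time have a small sum. With linear features, the second part is the elliptical potential lemma. It says that a learner can be surprised only about $d$ times in a $d$-dimensional space, provided that the space stays the same.

In deep reinforcement learning, it does not. Ash et al. (2022) identify two obstacles to using elliptical bonuses there: the covariance matrix is too large, and the network's representation moves. Their ACB bonus removes the first by regressing on random noise. For the second, they slow the features down by averaging the network's weights. Their theorems concern bandits with a fixed representation. Their deep agent combines moving features, a squared bonus and on-policy optimization, and has no guarantee.

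The second obstacle is not only computational. Even a learner that stores all of its experience and re-embeds it in the current features can be led astray, because each new representation may make a new state look unfamiliar. This raises a basic question: *is efficient exploration possible when each representation is good only for the regression at hand?*

We show that it is, at the usual $\sqrt T$ rate, however the representation moves. The bonus only has to be small on the states that the current policy visits. Progress is measured by the policy itself.

### 1.1 Our contributions

First, we analyze ACB with moving linear features. Neither the features nor the true weights need to be related from one regression to the next. The regret is $O(H^3\sqrt{dT\log A})$, plus the usual term for misspecification (Theorem 1). The dependence on $d$ and $T$ is optimal up to $\sqrt{\log A}$, even for fixed features. The bound involves no measure of drift, no covering number and no structural parameter of the MDP.

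Second, we allow the representation to be an arbitrary finite function class, which may also change at every regression. We prove $\tilde O(\theta H^{7/2}\sqrt{T\log N\log A})$ regret for classes of size $N$ (Theorem 2). The coefficient $\theta$ measures how far one class can extrapolate under one distribution. It is at most the eluder dimension up to a logarithm, and can equal $1$ when that dimension is of order $N$.

Third, we give three lower bounds. Exact elliptical bonuses with full replay can fail under greedy action selection, even for $d=1$ (Proposition 1). Gradient features that fit every extrinsic value function of a policy network are insufficient for any algorithm (Theorem 3). Polynomial dependence on $\theta$ is necessary for every class (Proposition 2).

### 1.2 Related work

**Linear bandits and linear MDPs.** Optimism with fixed features is well understood (Abbasi-Yadkori et al., 2011; Jin et al., 2020; He et al., 2023). So are several of its randomized forms (Ishfaq et al., 2021; Janz et al., 2026). In linear mixture MDPs the features depend on the value function, but the analysis uses one weight vector shared by all regressions (Ayoub et al., 2020; Zhou et al., 2021). Our setting contains both models.

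**Nonlinear and learned representations.** Guarantees for general function classes use the eluder dimension of a fixed class (Russo and Van Roy, 2013; Wang et al., 2020; Feng et al., 2021), or global structure such as bilinear rank or coverability (Du et al., 2021; Xie et al., 2023). Uehara et al. (2022) compute bonuses from changing features, but apply the potential lemma to the fixed true features of a low-rank MDP. Analyses of wide networks keep the features near their initial values (Zhou et al., 2020). Our $\theta$ is a one-sided $L_1$ version of the disagreement coefficient (Hanneke, 2007). Foster et al. (2021) brought such coefficients to contextual bandits and block MDPs, and Li et al. (2022) compare the related star number with the eluder dimension.

**Policy optimization.** The closest work is the optimistic natural policy gradient of Liu et al. (2023). We take from it the idea of bounding a bonus under the policy that collected the data. That work treats a fixed representation, needs order $\varepsilon^{-3}$ episodes to find an $\varepsilon$-optimal policy, and uses the eluder dimension for nonlinear classes. Our bounds correspond to $\varepsilon^{-2}$ episodes. Lin et al. (2026) study optimistic actor-critics with randomized critics, again for fixed features.

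Three other ingredients have precedents. Our update, and its tendency to average out errors, come from dynamic policy programming (Azar et al., 2012; Vieillard et al., 2020), which Moulin and Neu (2023) combine with bonuses. Bonuses proportional to a variance appear in adversarial bandits and MDPs (Auer et al., 2002; Luo et al., 2021). Regression on differences of value functions is a standard form of variance reduction (Sidford et al., 2018; Zhang et al., 2020).

## 2 Preliminaries

We consider an episodic MDP with horizon $H$, an arbitrary measurable state space, $A\ge2$ actions, and rewards $r_h\in[0,1]$. Initial states are drawn from a fixed unknown distribution. For $x=(s,a)$, let
$$P_hV(x)=\mathbb E[V(s_{h+1})\mid x_h=x],\qquad \bar r_h(x)=\mathbb E[r_h\mid x_h=x],\qquad \mathcal T_hV=\bar r_h+P_hV .$$
Write $J(\pi)$ for the expected return of $\pi$, and $\pi^*,V^*,Q^*$ for an optimal policy and its value functions. A learner that plays $\pi^{(t)}$ in episode $t$ has regret
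$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J(\pi^*)-J(\pi^{(t)})\big).$$

**Definition 1 (Moving features).** On a request $(h,V)$, the learner receives a bounded feature map $\phi$ such that
$$\sup_x|\mathcal T_hV(x)-\langle\phi(x),w\rangle|\le\zeta\quad\text{for some unknown }w\text{ with }\|w\|\le W.$$
The map may depend arbitrarily on the MDP and on everything that has happened so far. Its dimension is at most $d$, where $d\ge 1$. More generally, it suffices that
$$\operatorname{tr}\!\big(\Sigma(\Sigma+I/(W^2T))^{-1}\big)\le d\quad\text{for }\Sigma=\mathbb E_\pi[\phi(x_h)\phi(x_h)^\top]\text{ and every }\pi. \tag{1}$$

The bounds $d,W,\zeta$ are known, and are needed only for the requests actually made. The features could be the last hidden layer or the gradient of a network in training. In a linear MDP, every request can receive the same $\phi$. In a linear mixture MDP with known rewards, the features are the reward and the integrals of $V$ against the base kernels.

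Definition 1 constrains the representation and leaves the MDP unrestricted, since every MDP admits the answer $\phi=\mathcal T_hV$. The difficulty is that the useful direction is hidden among others, all of which may change at the next request.

For a *fixed* map with $\|\phi\|\le1$, the elliptical potential lemma (Abbasi-Yadkori et al., 2011) states that
$$\sum_{t=1}^T\phi(x_t)^\top\Big(I+\sum_{\tau<t}\phi(x_\tau)\phi(x_\tau)^\top\Big)^{-1}\phi(x_t)\le 2d\log(1+T/d).$$
If the $x_t$ are distinct and the feature used at time $t$ is the indicator of $x_t$, the left side equals $T$ with $d=1$.

Both of our algorithms use the following policy update. Start from the uniform policy $\pi_1$ and fix $\eta=1/(14H)$. Given a critic $Q_{k,h}$ in round $k$, set $V_{k,H+1}=0$ and
$$V_{k,h}(s)=\frac1\eta\log\sum_a\pi_{k,h}(a|s)\,e^{\eta Q_{k,h}(s,a)},\qquad \pi_{k+1,h}(a|s)=\pi_{k,h}(a|s)\,e^{\eta(Q_{k,h}(s,a)-V_{k,h}(s))}. \tag{2}$$

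## 3 Anti-concentrated confidence bonuses with moving features

Algorithm 1 fits a critic and three noise regressors to a fresh on-policy batch, then discards the batch. The bonus is the largest *squared* prediction of the noise regressors, as in the deep learning variant of ACB. Critics are clipped to $I_h=[-(H-h+1),\,2(H-h+1)]$.

---

**Algorithm 1: ACB with moving features**

**Parameters:** batch size $n$; $\beta,\lambda$.

For $k=1,2,\dots$ and $h=H,\dots,1$:

1. Request features $\phi$ for $(h,V_{k,h+1})$.
2. Run $\pi_k$ for $n$ episodes. From episode $i$, record $x_i=(s_h,a_h)$ and $y_i=r_h+V_{k,h+1}(s_{h+1})$.
3. Fit $\hat w=\arg\min_w\sum_i(\langle\phi(x_i),w\rangle-y_i)^2+\lambda\|w\|^2$.
4. For $j=1,2,3$, draw independent $y_i^{(j)}\sim\mathcal N(0,1)$ and $z^{(j)}\sim\mathcal N(0,I)$, and fit
$$u^{(j)}=\arg\min_u\sum_i\big(\langle\phi(x_i),u\rangle-y_i^{(j)}\big)^2+\big\|\sqrt\lambda\,u-z^{(j)}\big\|^2 .$$
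5. Set $Q_{k,h}(x)=\operatorname{clip}_{I_h}\!\big(\langle\phi(x),\hat w\rangle+\beta\max_j\langle\phi(x),u^{(j)}\rangle^2\big)$.
6. Define $V_{k,h}$ and $\pi_{k+1,h}$ by (2).

---

**Theorem 1 (ACB regret bound with moving features).** *Let*
$$n=\big\lceil\sqrt{dT/\log A}\,\big\rceil,\quad \lambda=\frac{n+1}{W^2T},\quad \kappa=\sqrt\lambda\,W+\sqrt n\,\zeta,\quad \beta=400(3H^2+\kappa^2)+\frac{n\zeta}{\sqrt d}.$$
*Under Definition 1, for an absolute constant $C$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le C\Big(H^3\sqrt{dT\log A}+H\sqrt d\,\zeta\,T\Big).$$

The proof is in Appendix A. A $d$-armed bandit is a special case, so $\Omega(\sqrt{dT})$ regret is unavoidable (Auer et al., 2002).

Each regression sees only about $\sqrt T$ samples, so its error is far larger than the average regret we claim. Two facts make this harmless.

The first is that optimism is needed only *in expectation*. The update (2) adds up the critics, so zero-mean errors cancel even when they come from different feature spaces. What remains is mainly the bias from clipping, which is of the order of the variance. A squared bonus covers it at an on-policy cost of order $d/n$, where a confidence interval would cost $\sqrt{d/n}$.

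The second is that the step size need not shrink with $T$. The second-order term of the update is at most half the regret, plus estimation errors (Lemma 2).

**Infinite-dimensional features.** The proof applies in a separable Hilbert space, with $z^{(j)}$ an isonormal Gaussian process. Suppose the eigenvalues of $\Sigma$ in (1) are uniformly $O(j^{-\alpha})$ for some $\alpha>1$. Then $d=O((W^2T)^{1/\alpha})$, and for $\zeta=0$ the regret grows as $T^{(\alpha+1)/(2\alpha)}$. This is the exponent Vakili (2024) asks for in kernel-based reinforcement learning. We obtain it for finite action sets and a fixed initial distribution, with a kernel that may change at every request.

## 4 Extending to nonlinear representations

We now let each request return a nonlinear class. Its complexity is measured by how much a function can exceed the truth at individual points while staying close to it on average.

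**Definition 2 (Upward disagreement coefficient).** For a finite class $\mathcal F$, a function $f^*\in\mathcal F$, a distribution $\mu$ and a radius $\rho$, let
$$\mathrm{up}(x)=\max\{f(x)-f^*(x):f\in\mathcal F,\ \|f-f^*\|_{L_1(\mu)}\le\rho\}.$$
The coefficient of $\mathcal F$ is the least $\theta\ge1$ such that $\mathbb E_\mu\,\mathrm{up}\le\theta\rho$ for all $f^*$, all $\mu$ and all $\rho\ge1/T$.

Subsets of a $d$-dimensional linear space have $\theta\le d$, as an Auerbach basis in $L_1(\mu)$ shows. A pointwise totally ordered class has $\theta=1$, because one function attains the maximum everywhere. This includes $N$ thresholds on a line, whose eluder dimension is of order $N$.

**Definition 3 (Moving classes).** A request is a triple $(h,U,c)$ with $|U|\le H-1$ and $c\in\{0,1\}$. The learner receives a class of at most $N$ functions with values in $[-H,H]$ and coefficient at most $\theta$, which contains $c\,\bar r_h+P_hU$. The class may depend arbitrarily on the MDP and on the past.

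Nonlinear regression can be biased, so we cannot rely on errors cancelling. Old data cannot safely be reused for a new class either, since the class may depend on those data. We therefore write each target as a sum of logarithmically many differences. Each difference keeps the class it was given, and that class is tested only on later data.

Let $\langle k\rangle$ be the largest power of two dividing $k$, and let $k^-=k-\langle k\rangle$. Let $\mathcal C(k)$ consist of the positive terms of $k,k^-,(k^-)^-,\dots$. With $V_{0,h}=0$, define
$$Y_{i,h}=V_{i,h+1}(s_{h+1})-V_{i^-,h+1}(s_{h+1})+\mathbf 1\{i^-=0\}\,r_h .$$
Then $\sum_{i\in\mathcal C(k)}Y_{i,h}=r_h+V_{k,h+1}(s_{h+1})$.

To *prune* a class $\mathcal F$ with $m$ pairs $(x,y)$, write $\hat{\mathbb E}$ for their empirical mean. Keep those $f$ for which, for every $f'\in\mathcal F$,
$$\hat{\mathbb E}\big[(f-y)^2-(f'-y)^2\big]\le \frac{C_0H^2L}{m},\qquad \hat{\mathbb E}\big[\operatorname{sgn}(f-f')\,(f-y)\big]\le C_0\bigg(\sqrt{\frac{L\,\hat{\mathbb E}y^2}{m}}+\frac{HL}{m}\bigg). \tag{3}$$
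Here $C_0$ is a large absolute constant. If no function passes, the class is left unchanged.

---

**Algorithm 2: Optimistic policy optimization with moving classes**

**Parameters:** batch size $n$; confidence level $L$.

For $k=1,2,\dots$ and $h=H,\dots,1$:

1. Request a class $\mathcal F_{k,h}$ containing $x\mapsto\mathbb E[Y_{k,h}\mid x_h=x]$.
2. Run each policy $\pi_j$ with $k^-<j\le k$ for $n$ episodes.
3. For every $i\in\mathcal C(k)$, prune $\mathcal F_{i,h}$ with the $n\langle k\rangle$ new pairs $(x_h,Y_{i,h})$.
4. Set $Q_{k,h}(x)=\operatorname{clip}_{[0,H-h+1]}\sum_{i\in\mathcal C(k)}\max_{f\in\mathcal F_{i,h}}f(x)$.
5. Define $V_{k,h}$ and $\pi_{k+1,h}$ by (2).

---

**Theorem 2 (Regret bound with moving classes).** *Let $B=\lfloor\log_2T\rfloor+1$, $L=\log(6NHTB/\delta)$ and $n=\lceil\theta\sqrt{HB^5LT/\log A}\,\rceil$. Under Definition 3, with probability at least $1-\delta$, Algorithm 2 satisfies*
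$$\mathrm{Reg}(T)\le C\,\theta\,(HB)^{7/2}\sqrt{TL\log A}$$
*for an absolute constant $C$.*

The proof is in Appendix B. Its main step bounds the total variation distance that the trajectory distribution travels during the whole run (Lemma 6). This distance is at most the accumulated regret and estimation error. In turn, a short path keeps earlier regressions relevant, which makes the estimation error small. The two inequalities close without any potential in feature space.

Theorem 2 also applies to a fixed class of $N$ models that contains the true one: answer each request with the backups of $U$ under these models. The bound then depends on the largest coefficient for a single $U$. The bound of Ayoub et al. (2020) depends on the eluder dimension jointly over states, actions and value functions.

## 5 Lower bounds

The proofs for this section are in Appendix C.

**Greedy optimism.** Consider LSVI-UCB (Jin et al., 2020) with exact re-embedding. In each episode and for $h=H,\dots,1$, it requests features for $V_{h+1}$ and runs ridge regression on all past step-$h$ transitions. Its index is the prediction plus $\beta\|\phi\|_{\Lambda^{-1}}$, where $\Lambda=\lambda I+\sum_i\phi(x_i)\phi(x_i)^\top$. It plays an action of largest index, and sets $V_h$ to that index clipped to $[0,H-h+1]$. For $W=1$, optimism on unseen features requires $\beta\ge\sqrt\lambda$.

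**Proposition 1 (Re-embedding is not enough).** *For every $H\ge2$, there are a deterministic two-action MDP and moving features with $d=W=1$ and $\zeta=0$ on which this algorithm has regret $T/2$, for all $T\le2^{H-1}$ and all $\beta\ge\sqrt\lambda>0$.*

Algorithm 1 has expected regret $O(H^3\sqrt T)$ against every representation with these parameters.

**Extrinsic rewards only.** The targets in our requests include future bonuses. One might hope that it suffices to fit $Q^\pi$ for the true reward. With fixed features that do so for all policies, it does suffice (Weisz et al., 2023). With moving features it does not.

**Theorem 3 (Fitting extrinsic values is not enough).** *Let $H$ be a multiple of $16$. There is a family of deterministic two-action MDPs, and a known feature map $\phi^\pi$ into the unit ball of $\mathbb R^2$ for each Markov policy $\pi$, such that:*

1. *In every MDP of the family, for all $\pi$ and $h$, there is $w$ with $\|w\|\le1$ and $\sup_x|Q^\pi_h(x)-\langle\phi^\pi(x),w\rangle|\le2^{-H/16}$.*
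2. *For every learner and every $T\le2^{H/16-1}$, some MDP of the family gives $\mathbb E\,\mathrm{Reg}(T)\ge T/2$.*

*Moreover, there is a known smooth softmax policy network with $3H/2$ parameters for which statement 1 holds, at every parameter value, with its current policy as $\pi$ and the gradient of its logits as $\phi^\pi$.*

Theorem 1 easily tolerates an error of this size. The difference lies in which targets the features fit.

**Dependence on the coefficient.** Theorem 2 finds a policy with expected suboptimality $\varepsilon$ in $\tilde O(\theta^2H^7\log N\log A/\varepsilon^2)$ episodes. Every class forces nearly linear dependence on its coefficient at some accuracy.

**Proposition 2 (The coefficient is necessary).** *Let $\mathcal F$ take values in $[\frac14,\frac34]$, and suppose that $\mathbb E_\mu\,\mathrm{up}\ge\theta\rho$ for some $f^*$, $\mu$ and $0<\rho\le\frac12$. Assume that $m=\lfloor\theta/(128\lceil\log_2(1/\rho)\rceil)\rfloor\ge4$. Then there are $\varepsilon\ge\rho$ and $m$ MDPs with $H=2$ and $A=m$ such that:*

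1. *Every request has a common valid answer in all of them, which is a singleton or a translate of a restriction of $\mathcal F$.*
2. *Any learner that uses at most $m/(200\varepsilon^2)$ episodes outputs, in one of them, a policy with expected suboptimality at least $3\varepsilon/8$.*

The proof constructs an eluder sequence of length $m$. Hence $\theta$ exceeds the eluder dimension by at most a logarithmic factor.

## 6 Conclusion

Efficient exploration does not require a representation that persists from one regression to the next. It is enough that each representation fits the current target, bonuses included, and that the policy is updated multiplicatively. This gives a theoretical reason for pairing ACB's squared bonus with on-policy optimization.

We assume that accurate representations are supplied, and do not show that training a network produces them. The policy in (2) stores one critic per round, and Algorithm 2 enumerates its classes. Our results also need a fixed initial distribution. Folding the critics into one network, improving the dependence on $H$, and closing the gap between $\theta$ and $\theta^2$ remain open.

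## A Proof of the regret bound for moving features

We use the following notation for both algorithms.

- $\mathbb E_\pi$ integrates over a fresh trajectory of $\pi$, with all computed functions held fixed. The symbol $\lesssim$ hides absolute constants.
- $e_{k,h}=Q_{k,h}-\mathcal T_hV_{k,h+1}$ is the critic's error, including its bonus.
- $g_{k,h}(s)=V_{k,h}(s)-\sum_a\pi_{k,h}(a|s)Q_{k,h}(s,a)$. It is nonnegative by Jensen's inequality.
- $\Delta_h=V_h^*-Q_h^*$, $\;D_{k,h}=V_{k,h}-V_h^*$, and $Z_{k,h}=\mathcal T_hV_{k,h+1}-V_h^*=P_hD_{k,h+1}-\Delta_h$.
- $R_k=J(\pi^*)-J(\pi_k)=\sum_h\mathbb E_{\pi_k}\Delta_h$ and $G_k=\sum_h\mathbb E_{\pi_k}g_{k,h}$.

In both algorithms $Q_{k,h}$ and $V_{k,h}$ take values in $I_h$. Hence $|D_{k,h}|\le2H$ and $|Z_{k,h}|\le2H$. Also $0\le\Delta_h\le H$.

### A.1 Useful lemmas

The first two lemmas hold for every realization of the critics.

**Lemma 1 (Regret decomposition).** *For every $K$,*
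$$\sum_{k\le K}R_k\le14H^2\log A+\sum_{k\le K}G_k+\sum_{k\le K}\sum_h\big(\mathbb E_{\pi_k}e_{k,h}-\mathbb E_{\pi^*}e_{k,h}\big).$$

*Proof.* For any policy $\pi$, telescoping along its trajectory gives
$$J(\pi)-\mathbb E_\pi V_{k,1}=\sum_h\mathbb E_\pi[Q_{k,h}-V_{k,h}-e_{k,h}].$$
Subtract the identity for $\pi_k$ from the one for $\pi^*$:
$$R_k=\sum_h\mathbb E_{\pi^*}[Q_{k,h}-V_{k,h}]+G_k+\sum_h\big(\mathbb E_{\pi_k}e_{k,h}-\mathbb E_{\pi^*}e_{k,h}\big).$$
By (2), at every $(s,a)$,
$$\sum_{k\le K}\big(Q_{k,h}(s,a)-V_{k,h}(s)\big)=\eta^{-1}\log\big(A\,\pi_{K+1,h}(a|s)\big)\le14H\log A.$$
Summing over $h$ proves the claim. ∎

**Lemma 2 (The regret controls the second-order term).** *For every $k$,*
$$G_k\le\frac{R_k}2+\frac1{10H}\sum_h\mathbb E_{\pi_k}\big[2Z_{k,h}e_{k,h}+e_{k,h}^2\big].$$

*Proof.* Drop $k$, fix $h$ and $s$, and let $a\sim\pi_h(\cdot|s)$. The range of $\eta Q_h$ has length at most $3/14$, and $e^t\le1+t+t^2$ for $|t|\le1$. Thus $g_h\le\eta\operatorname{Var}_a(Q_h)$.

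The variable $Q_h-V_h^*=Z_h+e_h$ has mean $D_h-g_h$. Therefore
$$14Hg_h\le\mathbb E_a(Z_h+e_h)^2-(D_h-g_h)^2\le\mathbb E_a(Z_h+e_h)^2-D_h^2+4Hg_h .$$
By Jensen's inequality, $Z_h^2=(P_hD_{h+1}-\Delta_h)^2\le P_h(D_{h+1}^2)+5H\Delta_h$. Taking expectations along the trajectory,
$$10H\,\mathbb E_\pi g_h\le\mathbb E_\pi D_{h+1}^2-\mathbb E_\pi D_h^2+5H\,\mathbb E_\pi\Delta_h+\mathbb E_\pi[2Z_he_h+e_h^2].$$
Sum over $h$. The terms in $D$ telescope to $-\mathbb E_\pi D_1^2\le0$. ∎

For the next two lemmas, fix one regression $(k,h)$ of Algorithm 1. Condition on everything up to and including the receipt of $\phi$. Write
$$\phi_i=\phi(x_i),\qquad\Lambda=\lambda I+\sum_{i=1}^n\phi_i\phi_i^\top,\qquad\ell(x)=\phi(x)^\top\Lambda^{-1}\phi(x).$$

**Lemma 3 (ACB is optimistic in expectation).** *Let $\xi=\zeta+3\kappa^2/\beta$ and $q(x)=4\beta\min\{1,\ell(x)\}+\xi$. For every fixed $x$, conditionally on $x_1,\dots,x_n$,*
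$$-\xi\le\mathbb E\,e_{k,h}(x)\le q(x),\qquad\mathbb E\,e_{k,h}(x)^2\le6H\,q(x).$$

*Proof.* Write $e=e_{k,h}(x)$, $\ell=\ell(x)$ and $t=\beta\ell$. With $w$ as in Definition 1, the regression error is
$$X=\langle\phi(x),\hat w-w\rangle=\sum_i\alpha_i\big(y_i-\langle\phi_i,w\rangle\big)-\lambda\,\phi(x)^\top\Lambda^{-1}w,$$
where $\alpha_i=\phi(x)^\top\Lambda^{-1}\phi_i$ and $\sum_i\alpha_i^2\le\ell$. The $y_i$ are independent, have means $\mathcal T_hV_{k,h+1}(x_i)$, and lie in an interval of length at most $3H$. Hence $|\mathbb EX|\le\kappa\sqrt\ell$ and $\operatorname{Var}X\le3H^2\ell$. By the choice of $\beta$ and the AM–GM inequality,
$$\mathbb EX^2\le\frac t{400},\qquad|\mathbb EX|\le\min\Big\{\frac{\sqrt t}{20},\ \frac t{10}+\frac{3\kappa^2}\beta\Big\}. \tag{4}$$

The $u^{(j)}$ are independent $\mathcal N(0,\Lambda^{-1})$ vectors, independent of $X$. So the bonus is $b=t\Gamma$, where $\Gamma$ is the maximum of three independent squared standard Gaussians. We use three bounds:
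$$\mathbb E\Gamma\le3,\qquad\mathbb E\Gamma^{-1}\le3,\qquad\mathbb E\min\{\Gamma,\tfrac14\}\ge\tfrac15 .$$
The first two follow from $\chi_3^2/3\le\Gamma\le\chi_3^2$ and $\mathbb E[1/\chi_3^2]=1$. The third follows from $\Pr(\Gamma<\frac14)\le0.4^3$.

The value $\mathcal T_hV_{k,h+1}(x)$ lies in $I_h$, at distance between $1$ and $3H$ from each endpoint. Hence $|e-e_0|\le\zeta$, where $e_0=\operatorname{clip}_{[-c_1,c_2]}(X+b)$ for some $c_1,c_2\in[1,3H]$.

*Lower bound.* We have $e_0\ge\min\{1,X+b\}$. We also use $(z-c)_+\le z^2/(4c)$ for $c>0$.

- If $b\le\frac12$, then $e_0\ge X+b-(X-\frac12)_+\ge X+b-X^2/2$.
- If $b>\frac12$, then $e_0\ge\frac14-(|X|-b/2)_+\ge\frac14-X^2/(2b)$.

In both cases,
$$e_0\ge X\,\mathbf 1\{b\le\tfrac12\}+\min\{b,\tfrac14\}-X^2\min\{1,\tfrac1{2b}\}.$$
If $t\le1$, then $\mathbb E\min\{b,\frac14\}\ge t/5$, and (4) gives
$$\mathbb Ee_0\ge-\frac t{10}-\frac{3\kappa^2}\beta+\frac t5-\frac t{400}\ge-\frac{3\kappa^2}\beta .$$
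If $t>1$, then $\Pr(b\le\frac12)\le\mathbb E\frac1{2b}\le\frac3{2t}$. Independence and (4) give
$$\mathbb Ee_0\ge-\frac{\sqrt t}{20}\cdot\frac3{2t}+\frac15-\frac t{400}\cdot\frac3{2t}>0 .$$
Thus $\mathbb Ee\ge-\xi$.

*Upper bounds.* If $\ell>1$, both follow from $|e|\le3H\le\beta$. Otherwise $q(x)=4t+\xi$. Since $e_0\le\max\{-1,X\}+b\le X+X^2/4+b$, (4) gives $\mathbb Ee\le4t+\xi$. Finally, $|e|\le|X|+\min\{3H,b+\zeta\}$, so
$$\mathbb Ee^2\le2\,\mathbb EX^2+6H(3t+\zeta)\le6H(4t+\xi).\qquad∎$$

**Lemma 4 (On-policy leverage).** *Averaged over the batch, $\mathbb E\,\mathbb E_{\pi_k}\min\{1,\ell(x_h)\}\le2d/n$.*

*Proof.* Let $x_0$ be one more independent step-$h$ sample from $\pi_k$, and let $M=\sum_{i=0}^n\phi_i\phi_i^\top$. By the Sherman–Morrison formula,
$$\min\{1,\ell(x_0)\}\le\frac{2\ell(x_0)}{1+\ell(x_0)}=2\,\phi_0^\top(M+\lambda I)^{-1}\phi_0 .$$
By exchangeability, the right side has mean $\frac2{n+1}\mathbb E\operatorname{tr}(M(M+\lambda I)^{-1})$. The trace is concave in $M$, and $\mathbb EM=(n+1)\Sigma$. Jensen's inequality and (1) bound its mean by $d$. ∎

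### A.2 Regret bound

*Proof of Theorem 1.* Regret is at most $HT$, so we may assume that $d\log A\le T$ and $\sqrt d\,\zeta\le1$. Then $n\le2\sqrt{dT/\log A}\le3T$.

Let $\varepsilon_0=8\beta d/n+\xi$. Let $\bar e_{k,h}(x)$ be the mean of $e_{k,h}(x)$ given the history before its batch. Lemmas 3 and 4 give
$$\bar e_{k,h}\ge-\varepsilon_0,\qquad\mathbb E_{\pi_k}|\bar e_{k,h}|\le\varepsilon_0,\qquad\mathbb E\,\mathbb E_{\pi_k}e_{k,h}^2\le6H\varepsilon_0 .$$
Both $\pi_k$ and $Z_{k,h}$ are determined before that batch. Lemma 2 therefore yields $\mathbb EG_k\le\frac12\mathbb ER_k+H\varepsilon_0$. Substituting into Lemma 1 and rearranging,
$$\sum_{k\le K}\mathbb ER_k\le28H^2\log A+6KH\varepsilon_0 .$$
Each round consists of $Hn$ episodes of $\pi_k$. Take $K=\lfloor T/(Hn)\rfloor$, and charge $H^2n$ for the incomplete last round:
$$\mathbb E\,\mathrm{Reg}(T)\le30\,nH^3\log A+6HT\varepsilon_0 .$$

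It remains to bound $\varepsilon_0$. We have $\kappa^2\le4n/T+2n\zeta^2$. Hence $\beta\lesssim H^2+n\zeta/\sqrt d$ and $\kappa^2/\beta\le4n/T+2\sqrt d\,\zeta$, so that
$$\varepsilon_0\lesssim\frac{H^2d}n+\frac nT+\sqrt d\,\zeta .$$
The choice of $n$ gives the theorem. ∎

## B Proof of the regret bound for moving classes

The bound exceeds a constant multiple of $HT$ if $n=1$ or $Hn>T$, so assume that neither holds. We analyze $K=\lceil T/(Hn)\rceil\le\min\{T,\,2T/(Hn)\}$ complete rounds, which include the first $T$ episodes. Any requests after episode $T$ can be answered with singletons.

Write $\mathrm{TV}$ for total variation distance, identifying a policy with its trajectory distribution. Define:

- $E_k=\sum_h\mathbb E_{\pi_k}e_{k,h}$, $\;S_k=R_k+G_k+E_k$, and $S=\sum_{k\le K}S_k$.
- $\mu_i$, the uniform mixture of the $\pi_j$ with $i^-<j\le i$.
- $\mathrm{len}_i$, the sum of $\mathrm{TV}(\pi_j,\pi_{j+1})$ over those $j\le K$ in the window $|j-i|<\langle i\rangle$.
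- $\gamma_i=1$ if $i^-=0$, and $\gamma_i=S_i+S_{i^-}+\mathrm{len}_{i^-}$ otherwise.

### B.1 Useful lemmas

**Lemma 5 (Pruning).** *Consider $m$ independent pairs $(x,y)$ with $|y|\le H$ and $\mathbb E[y|x]=f^*(x)$, where $f^*\in\mathcal F$. Let $\mu$ be the average law of $x$, and let $\sigma^2$ be the average of $\mathbb Ey^2$. With probability at least $1-6Ne^{-L}$, the function $f^*$ passes (3), and every $f$ that passes satisfies*
$$\|f-f^*\|_{L_2(\mu)}\lesssim H\sqrt{L/m},\qquad\|f-f^*\|_{L_1(\mu)}\lesssim\sigma\sqrt{L/m}+HL/m .$$

*Proof.* The variable $(f-y)^2-(f^*-y)^2$ is bounded by $4H^2$. Given $x$, it has mean $(f-f^*)^2$ and second moment at most $16H^2(f-f^*)^2$. The variable $\operatorname{sgn}(f-f^*)(f^*-y)$ is bounded by $2H$, has mean zero, and has variance at most $\mathbb Ey^2$.

Apply Bernstein's inequality and a union bound. With the stated probability, for all $f\in\mathcal F$ and an absolute constant $c$,
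$$\begin{aligned}
\hat{\mathbb E}[(f-y)^2-(f^*-y)^2]&\ge\tfrac12\|f-f^*\|_{L_2(\mu)}^2-cH^2L/m,\\
\big|\hat{\mathbb E}[\operatorname{sgn}(f-f^*)(f^*-y)]\big|&\le c\big(\sigma\sqrt{L/m}+HL/m\big),\\
\hat{\mathbb E}|f-f^*|&\ge\tfrac12\|f-f^*\|_{L_1(\mu)}-cHL/m,\\
|\hat{\mathbb E}y^2-\sigma^2|&\le\tfrac12\sigma^2+cH^2L/m .
\end{aligned}$$
These imply that $f^*$ passes when $C_0$ is large enough. For a function $f$ that passes, take $f'=f^*$ in (3). The first test gives the $L_2$ bound. The second gives the $L_1$ bound, because
$$\operatorname{sgn}(f-f^*)(f-y)=|f-f^*|+\operatorname{sgn}(f-f^*)(f^*-y).\qquad∎$$

At each pruning step, the class, its target and the sampling policies are fixed before the batch is drawn. There are at most $HTB$ such steps. So the conclusion of Lemma 5 holds at all of them with probability at least $1-\delta$. We work on this event.

Let $f^*_{i,h}(x)=\mathbb E[Y_{i,h}\mid x_h=x]$. Summed over $i\in\mathcal C(k)$, these functions equal $\mathcal T_hV_{k,h+1}$, which takes values in $[0,H-h+1]$. Hence
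$$0\le e_{k,h}\le\min\Big\{H,\ \sum_{i\in\mathcal C(k)}\max_{f\in\mathcal F_{i,h}}(f-f^*_{i,h})\Big\}. \tag{5}$$
Lemma 2 now gives $G_k\le(R_k+E_k)/2$. Lemma 1 then gives $\sum_kR_k\le28H^2\log A+3\sum_kE_k$. Together,
$$S\le42H^2\log A+6\sum_{k\le K}E_k . \tag{6}$$

**Lemma 6 (The policy path is short).** *For all $k$ and $h$, we have $\mathbb E_{\pi_k}|D_{k,h}|\le S_k$ and $\mathrm{TV}(\pi_k,\pi_{k+1})\le S_k$. Consequently,*
$$\sum_{i\le K}\mathrm{len}_i\le BS,\qquad\sum_{i\le K}\gamma_i\le3B^2(1+S).$$

*Proof.* Telescoping from step $h$ gives
$$D_{k,h}(s)=\sum_{h'\ge h}\mathbb E_{\pi_k}[g_{k,h'}+e_{k,h'}-\Delta_{h'}\mid s_h=s].$$
The functions $g$, $e$ and $\Delta$ are nonnegative, which proves the first claim.

For the second, couple the two policies until their actions first differ. By (2),
$$\mathrm{TV}(\pi_k,\pi_{k+1})\le\sum_h\mathbb E_{\pi_k}\big(1-e^{\eta(Q_{k,h}-V_{k,h})}\big)_+\le\eta\sum_h\mathbb E_{\pi_k}|Q_{k,h}-V_{k,h}| .$$
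Since $Q_{k,h}-V_{k,h}=P_hD_{k,h+1}-D_{k,h}-\Delta_h+e_{k,h}$, this is at most $\eta(2H+1)S_k\le S_k$.

Windows with the same value of $\langle i\rangle$ are disjoint, and there are at most $B$ such values. So $\sum_i\mathrm{len}_i\le BS$. Each nonnegative integer equals $i^-$ for at most $B$ indices $i\le K$. So $\sum_i\gamma_i\le B+S+BS+B^2S$. ∎

**Lemma 7 (Earlier regressions remain accurate).** *Let $i\in\mathcal C(k)$, and let $f$ belong to $\mathcal F_{i,h}$ after the pruning in round $k$. Then*
$$\mathbb E_{\pi_k}|f-f^*_{i,h}|\lesssim\rho_k:=H\bigg(\sum_{j\in\mathcal C(k)}\sqrt{\frac{\gamma_jL}{n\langle j\rangle}}+\sqrt{\frac{\mathrm{len}_k\,L}n}+\frac Ln\bigg).$$

*Proof.* Write $\psi=|f-f^*_{i,h}|$. If $j^->0$, the window of $j^-$ contains the indices of all policies in $\mu_j$ and in $\mu_{j^-}$. Any two mixtures of these policies are therefore within distance $\mathrm{len}_{j^-}$.

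*The first batch.* If $i^->0$, Lemma 6 gives
$$\mathbb E_{\mu_i}Y_{i,h}^2\le H\,\mathbb E_{\mu_i}\big[|D_{i,h+1}|+|D_{i^-,h+1}|\big]\le H\big(S_i+S_{i^-}+2H\,\mathrm{len}_{i^-}\big)\le2H^2\gamma_i .$$
The final bound also holds if $i^-=0$. By Lemma 5,
$$\mathbb E_{\mu_i}\psi\lesssim H\sqrt{\frac{\gamma_iL}{n\langle i\rangle}}+\frac{HL}n .$$

*Later batches.* For distributions $\mu$ and $\mu'$, the measure $(\mu'-\mu)_+$ is dominated by $\mu'$ and has mass $\mathrm{TV}(\mu,\mu')$. By Cauchy–Schwarz,
$$\mathbb E_{\mu'}\psi-\mathbb E_\mu\psi\le\sqrt{\mathrm{TV}(\mu,\mu')}\,\|\psi\|_{L_2(\mu')}. \tag{7}$$
For each $j\in\mathcal C(k)$ with $j\ge i$, we have $i\in\mathcal C(j)$, so $f$ survived a pruning in round $j$. Lemma 5 gives $\|\psi\|_{L_2(\mu_j)}\lesssim H\sqrt{L/(n\langle j\rangle)}$. For $j>i$, it follows from (7) that
$$\mathbb E_{\mu_j}\psi-\mathbb E_{\mu_{j^-}}\psi\lesssim H\sqrt{\frac{\gamma_jL}{n\langle j\rangle}} .$$

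*The current policy.* We have $\pi_k\le\langle k\rangle\mu_k$ as measures, so $\|\psi\|_{L_2(\pi_k)}\lesssim H\sqrt{L/n}$. Also $\mathrm{TV}(\mu_k,\pi_k)\le\mathrm{len}_k$. By (7),
$$\mathbb E_{\pi_k}\psi-\mathbb E_{\mu_k}\psi\lesssim H\sqrt{\mathrm{len}_k\,L/n}.$$
Adding these bounds along $\mathcal C(k)$, from $i$ to $k$, proves the lemma. ∎

### B.2 Regret bound

*Proof of Theorem 2.* Note that $\rho_k\ge1/T$. Apply Definition 2 to each class as it was first returned, under the step-$h$ distribution of $\pi_k$. By (5) and Lemma 7,
$$E_k\lesssim HB\,\theta\rho_k .$$

An index $j$ belongs to $\mathcal C(k)$ for at most $\langle j\rangle$ values of $k$, and there are at most $KB$ such pairs $(j,k)$. By Cauchy–Schwarz and Lemma 6,
$$\sum_{k\le K}\sum_{j\in\mathcal C(k)}\sqrt{\frac{\gamma_j}{\langle j\rangle}}\le\sqrt{KB\sum_j\gamma_j}\le\sqrt{3KB^3(1+S)},\qquad\sum_{k\le K}\sqrt{\mathrm{len}_k}\le\sqrt{KBS}.$$
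Substituting into (6),
$$S\lesssim H^2\log A+\theta H^2B^{5/2}\sqrt{\frac{KL(1+S)}n}+\frac{\theta H^2BKL}n .$$
The AM–GM inequality absorbs the square root and gives
$$S\lesssim H^2\log A+\frac{\theta^2H^4B^5KL}n .$$

Each $\pi_j$ is run in at most $B$ rounds, for $Hn$ episodes in each. Using $K\le2T/(Hn)$,
$$\mathrm{Reg}(T)\le HnBS\lesssim nH^3B\log A+\frac{\theta^2H^4B^6LT}n .$$
The choice of $n$ balances the two terms. ∎

## C Proofs of the lower bounds

*Proof of Proposition 1.* At the initial state, one action pays $\frac12$ and leads to an absorbing state. The other enters a full binary tree, which has $2^{H-1}$ state-action pairs at step $H$. All other rewards are zero.

At step $H$ the target is zero. The representation returns the indicator of a tree pair that has not yet been played, which is valid with $w=0$. Such a pair exists in each of the first $2^{H-1}$ episodes. Its index is $\beta/\sqrt\lambda\ge1$.

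At each step $h<H$, the representation returns $\phi=\mathcal T_hV_{h+1}\ge0$, which is valid with $w=1$. The MDP is deterministic, so every regression label equals its feature. With $M=\sum_i\phi(x_i)^2$, the index is
$$\phi(x)\Big(\frac M{M+\lambda}+\frac\beta{\sqrt{M+\lambda}}\Big),$$
and the factor in parentheses is at least $1$.

By backward induction, $V_h\ge1$ along the path to the marked pair, while $V_h=0$ at the absorbing state. At the initial state, entering the tree thus has feature at least $1$, and the rewarding action has feature $\frac12$. The algorithm enters the tree in every episode. ∎

*Proof of Theorem 3.* Let $m=H/2$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{0,1\}^m$. Greedy selection therefore gives a code $\mathcal Z\subset\{0,1\}^m$ of size $2^{m/8}$ with pairwise distances at least $m/4$.

*The MDPs.* There is one MDP for each $z\in\mathcal Z$. During the first $m$ steps, the state is the string of actions taken so far. If these $m$ actions spell $z$, the agent enters a chain $c_1,\dots,c_m$. Otherwise it enters an absorbing state. At $c_i$, action $z_i$ advances and the other action leads to the absorbing state. Action $z_m$ at $c_m$ pays $1$, and there are no other rewards.

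*The features.* For a Markov policy $\pi$, let $q_\pi(y)=\prod_i\pi(y_i|c_i)$. This is a product distribution on $\{0,1\}^m$. On the chain, let $\phi^\pi$ be the one-hot encoding of the action. At the absorbing state, let it be zero. In the first $m$ steps, let its second coordinate be zero and its first be
$$p_\pi(s,a)=\sum_{y\in\mathcal Z\text{ with prefix }(s,a)}q_\pi(y).$$
These features do not depend on $z$.

*Statement 1.* For $h>m$, the fit is exact with $w=Q_h^\pi(c_{h-m},\cdot)$, which has at most one nonzero entry. For $h\le m$,
$$Q_h^\pi(s,a)=\tau_h\,q_\pi(z)\,\mathbf 1\{(s,a)\text{ is a prefix of }z\},$$
where $\tau_h\in[0,1]$ is the probability that $\pi$ completes the string $z$ from that prefix.

Let $y^*$ maximize $q_\pi$ over $\mathcal Z$. For any other codeword $y$, each coordinate where $y$ and $y^*$ differ contributes a factor of at most $\frac14$ to $q_\pi(y)q_\pi(y^*)$. Hence
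$$q_\pi(y)\le\sqrt{q_\pi(y)q_\pi(y^*)}\le2^{-m/4},\qquad\sum_{y\in\mathcal Z\setminus\{y^*\}}q_\pi(y)\le2^{-m/8}=2^{-H/16}.$$
Take $w=(\tau_h,0)$ if $z=y^*$, and $w=0$ otherwise. In both cases, the error is at most the last sum.

*Statement 2.* Draw $z$ uniformly and fix the learner's randomness. Until it first plays $z$, the learner sees what it would see if every string led to the absorbing state. Its first $T$ attempts in that environment include $z$ with probability at most $T/|\mathcal Z|\le\frac12$. Its expected total reward is therefore at most $T/2$, while the optimal policy earns $T$.

*The network.* Use $2m$ parameters $\omega_{i,a}$ as the logits on the chain, and zero logits at the absorbing state. The $\omega_{i,a}$ determine $p_\pi$ smoothly. Use $m$ further parameters $\nu_h$, and give $(s,a)$ the logit $\nu_h\,p_\pi(s,a)$ at step $h\le m$. At each step, the nonzero coordinates of $\phi^\pi$ are partial derivatives of the logits. Padding $w$ with zeros proves the last claim. ∎

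*Proof of Proposition 2.* Let $b=\lceil\log_2(1/\rho)\rceil$. Split the values of $\mathrm{up}$ that are at least $\rho$ into $b$ dyadic ranges. For some $\varepsilon\ge\rho$, the set $\mathcal X=\{x:\varepsilon\le\mathrm{up}(x)<2\varepsilon\}$ satisfies $\mu(\mathcal X)\ge\theta\rho/(4b\varepsilon)$.

Draw $x_1,\dots,x_{2m}$ independently from $\mu$ conditioned on $\mathcal X$. Let $f_i$ attain $\mathrm{up}(x_i)$, and let $c_{ij}=|f_i-f^*|(x_j)$. For $i\ne j$,
$$\mathbb Ec_{ij}\le\frac{\rho}{\mu(\mathcal X)}\le\frac{4b\varepsilon}\theta .$$
So $\sum_{j\ne i}(c_{ij}+c_{ji})$ has mean at most $\varepsilon/8$. By Markov's inequality, it is at most $\varepsilon/4$ with probability at least $\frac12$. Some draw therefore has at least $m$ indices with this property. Keep $m$ of them and relabel, so that
$$\varepsilon\le(f_i-f^*)(x_i)<2\varepsilon,\qquad\sum_{j\ne i}(c_{ij}+c_{ji})\le\frac\varepsilon4\qquad(i\le m).$$
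In particular, $x_1,\dots,x_m$ is an eluder sequence at scale $\varepsilon/2$.

In MDP $i$, the initial action $j$ pays $1-f^*(x_j)$ and leads to state $j$. There, every action pays a Bernoulli reward with mean $f_i(x_j)$ and leads to a common terminal state. The transitions and first-step rewards do not depend on $i$, which gives statement 1. Action $i$ has value at least $1+\varepsilon$, and every other action has value at most $1+\varepsilon/4$.

Let MDP $0$ use $f^*$ in place of $f_i$. For Bernoulli means in $[\frac14,\frac34]$, the Kullback–Leibler divergence is at most $\frac{16}3$ times their squared difference. Consider $T\le m/(200\varepsilon^2)$ episodes. By the chain rule, the divergence between the learner's histories in MDP $0$ and MDP $i$, averaged over $i$, is at most
$$\frac{16T}{3m}\max_j\sum_ic_{ij}^2\le\frac{22\,T\varepsilon^2}m\le\frac18 .$$
By Pinsker's inequality, the output policy chooses action $i$ in MDP $i$ with probability at most $\frac1m+\frac14\le\frac12$, on average over $i$. Its average suboptimality is therefore at least $3\varepsilon/8$. ∎
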